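# LEAST-SQUARES ACCURACY OF STRING-AVERAGING PROJECTION SCHEMES FOR INCONSISTENT CONVEX FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider fixed algorithmic schemes, built from projections and convex combinations, that project once per iteration onto each of $m$ closed convex sets in the Euclidean space. For every such scheme we find the exact worst-case ratio between the sum of squared distances to the sets at a limit point and the infimum of this sum. For cyclic projections with relaxation parameter $\lambda\in(0,1]$ the ratio is $1+\left(\frac{\lambda}{2-\lambda}\right)^2\cot^2\frac{\pi}{2m}$. We then compare the schemes which, on an orthogonal linear system, remove at least a fraction $\alpha\in[1/m,1/2]$ of every residual per iteration. The best ratio is of order $(\alpha m)^2$ for string-averaging and for block-iterative projections, but of order $(\alpha m)^{4/3}$ for the blocks of strings proposed by Censor and Tom. It is of order $(\alpha m)^{2^r/(2^r-1)}$ for each fixed nesting depth $r\ge1$, and of order $\alpha m$ if arbitrary convex combinations are allowed.

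**Keywords:** Projection methods; inconsistent feasibility problem; string-averaging; blocks of strings; least squares; worst-case analysis

## 1 INTRODUCTION

This paper is concerned with the quality of the point that a projection algorithm delivers when the constraints contradict each other. Consider $m\ge2$ nonempty closed convex sets $C_1,\ldots,C_m$ in $V=R^n$. If they have no common point, the convex feasibility problem is **inconsistent**, and it is customary to judge a point by the **proximity function**

$$f(x):=\sum_{i=1}^m w_i\,d(x,C_i)^2, \tag{1}$$

where $w_i>0$ and $d$ is the Euclidean distance. The minimizers of $f$ are the **least-squares solutions**.

The fully simultaneous method converges to a least-squares solution if one exists, see Combettes [12], but it gives each constraint only a small weight. More sequential methods include the **block-iterative projections (BIP)** method of Aharoni and Censor [1] and the **string-averaging** method of Censor, Elfving and Herman [9]. Censor and Tom [10] proved that bounded string-averaging sequences converge also in the inconsistent case. They asked how the limits of projection algorithms can be characterized, and they proposed a scheme of **blocks of strings** which contains both methods. Two questions are thus raised by their work. How good is the limit? Is anything gained by passing to blocks of strings?

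The known results are mostly qualitative; see the review of Censor and Zaknoon [11] and, for recent work on boundedness, Bauschke and Tung [6] and Reem and Censor [17]. Baillon, Combettes and Cominetti [3] showed that the limit cycles of sequential projections onto three or more sets are not characterized by minimizing any function that is independent of the sets. Censor, Eggermont and Gordon [8] proved that, for hyperplanes, the cycles approach a least-squares solution as the relaxation parameter $\lambda$ tends to zero; see [4] for convex sets. The closest quantitative results known to us concern incremental gradient methods. Applied to (1), the estimates of Mishchenko, Khaled and Richtárik [16] give, asymptotically, a factor $1+O(\lambda^2m^2)$ for averaged cyclic iterates, provided that $\lambda$ is at most of order $1/m$. They do not cover unrelaxed projections or averaging of strings.

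We answer both questions for **one-pass schemes**, which project once onto each set in every iteration. Our first result (Theorem 5.1) attaches to each scheme a number $\rho$, given by a one-parameter eigenvalue problem, such that every limit point $x^*$ satisfies

$$f(x^*)\le\rho\,\inf f .$$

The number $\rho$ depends neither on the sets nor on the dimension, and it cannot be lowered even for lines in the plane. The bound also holds in the mean for unbounded sequences. We evaluate $\rho$ in closed form for cyclic projections and for BIP.

Our second result (Theorem 6.1) determines how small $\rho$ can be when all $w_i=1$. We compare schemes of **strength** at least $\alpha$, where $1/m\le\alpha\le1/2$. This means that, on a system of orthogonal hyperplanes, one iteration removes at least the fraction $\alpha$ of every residual. For example, $S$ equally weighted strings have strength $1/S$. With $\ell=\alpha m$, we prove upper and lower bounds of the following orders.

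| Class of one-pass schemes | Order of the best $\rho$ |
|---|---|
| String-averaging, BIP, relaxed cyclic projections | $\ell^2$ |
| Blocks of strings | $\ell^{4/3}$ |
| Nested schemes of fixed depth $r\ge1$ | $\ell^{2^r/(2^r-1)}$ |
| All one-pass schemes | $\ell$ |

Thus, at equal strength and with the same number of projections, the scheme of Censor and Tom has a polynomially better worst case than both methods that it generalizes. The gain comes from placing very short and very long strings in the same block.

Sections 2 and 3 contain background material and the algorithmic schemes. The number $\rho$ is introduced in Section 4, and the two main results are proved in Sections 5 and 6.

## 2 PRELIMINARIES

We write $P_i$ for the projection onto $C_i$ and $\mathrm{Id}$ for the identity. The point $y=P_i(u)$ satisfies

$$\langle u-y,\,p-y\rangle\le0,\quad\text{for all } p\in C_i. \tag{2}$$

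An operator $T:V\to V$ is **averaged** if, for some $c>0$ and all $x,x'\in V$,

$$\|T(x)-T(x')\|^2\le\|x-x'\|^2-c\,\|(x-T(x))-(x'-T(x'))\|^2 .$$

We use two classical facts.

**Proposition 2.1** (Baillon, Bruck and Reich [2]). *Let $T$ be averaged and let $x^{k+1}=T(x^k)$. If $T$ has a fixed point then $\{x^k\}_{k\ge0}$ converges to one, and otherwise $\|x^k\|\to\infty$. In both cases the differences $x^{k+1}-x^k$ converge.*

**Proposition 2.2** (Fan, Taussky and Todd [14]). *If $N\ge2$ and $x_0,\ldots,x_N$ are real numbers with $x_0=x_N=0$, then*

$$4\sin^2\frac{\pi}{2N}\,\sum_{b=0}^{N}x_b^2\le\sum_{b=1}^N(x_b-x_{b-1})^2,$$

*with equality for $x_b=\sin(\pi b/N)$.*

By concavity of the sine, the constant on the left is at least $8/N^2$.

## 3 PROJECTION ALGORITHMS

### 3.1 One-Pass Schemes

We number the sets in an order in which their projections can be computed. Each projection may be applied to any convex combination of the points already available.

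**Definition 3.1** A **one-pass scheme** is a nonnegative matrix $(a_{ij})_{i,j=0}^m$ whose rows sum to one and in which $a_{ij}=0$ whenever $1\le i\le j$.

**Algorithm 3.2 (One-Pass Algorithm).**

**Initialization:** Choose any $x^0\in V$.

**Iterative Step:** Put $y_0=x^k$ and compute

$$y_i=P_i\Big(\sum_{j<i}a_{ij}y_j\Big),\quad i=1,\ldots,m,\qquad x^{k+1}=T(x^k):=\sum_{j=0}^m a_{0j}y_j. \tag{3}$$

We call $(y_0,\ldots,y_m)$ the **sweep** from $x^k$. The **influences** $\nu_j$ are defined by $\nu_0=1$ and, successively for $j=m,m-1,\ldots,1$, by

$$\nu_j=\sum_{i=0}^m\nu_ia_{ij}. \tag{4}$$

Adding these equations shows that (4) holds for $j=0$ as well. We always assume that all $\nu_j$ are positive, i.e., that no projection is discarded.

Consider the random walk that starts at $0$, moves from $i$ to $j$ with probability $a_{ij}$, and stops on returning to $0$. After its first step it moves through decreasing indices. By (4), it visits $i$ with probability $\nu_i\le1$ and makes the step from $i$ to $j$ with probability $\nu_ia_{ij}$.

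For any list $y=(y_0,\ldots,y_m)$ of vectors or real numbers, not necessarily a sweep, we put

$$u_i:=\sum_{j=0}^m a_{ij}y_j,\qquad g_i:=u_i-y_i,\qquad i=0,\ldots,m.$$

It follows from (4) that

$$\sum_{i=0}^m\nu_ig_i=0. \tag{5}$$

For the sweep from $x$ we have $g_0=T(x)-x$, so that $x-T(x)=\sum_{i\ge1}\nu_ig_i$. In particular, if $C_i$ is the $i$-th coordinate hyperplane of $R^m$, then $T$ multiplies the $i$-th coordinate by $1-\nu_i$. Accordingly, the **strength** of the scheme is $\min_{i\ge1}\nu_i$. It equals $1$ for cyclic projections and $1/m$ for the simultaneous method with equal weights.

### 3.2 Strings, Blocks and Nested Schemes

An expression of **depth $0$** is a convex combination of projections and, possibly, the identity. An expression of **depth $r$** is a convex combination of compositions of expressions of depth $r-1$. Combinations and compositions with one term are allowed, and all weights are positive. A **nested scheme** is such an expression in which every $P_i$ occurs exactly once. Operators built by repeated composition and averaging appear in the modular string-averaging procedure of Reich and Zalas [18].

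**Example 3.3** A composition of projections is called a **string**.

(i) String-averaging uses $T=\sum_{t=1}^S\omega_tT_t$, where the $T_t$ are strings. It has depth $1$, and $\nu_i=\omega_t$ if $P_i$ occurs in $T_t$.

(ii) Let $I_1,\ldots,I_B$ partition $\{1,\ldots,m\}$ and let $\lambda\in(0,1]$. BIP with fixed blocks is the composition, over $b=1,\ldots,B$, of the operators $(1-\lambda)\mathrm{Id}+\lambda\sum_{i\in I_b}\omega_iP_i$, where $\sum_{i\in I_b}\omega_i=1$. It has depth $1$, and $\nu_i=\lambda\omega_i$. For $B=m$ it is the relaxed cyclic method.

(iii) The scheme of blocks of strings [10, Algorithm 3.3] is a composition of operators of the form (i). It has depth $2$.

These depths do not change if the individual projections are under-relaxed.

The matrix of a nested scheme has a convenient description. In each convex combination select one term, independently and according to the weights. This produces a **random string**, which may be empty. By induction, the output of any subexpression is a convex combination of its input and of the $y_j$. The coefficient of $y_j$ is the probability that $j$ ends the random string of that subexpression, and the coefficient of the input is the probability that this string is empty.

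The input of $P_i$ is produced by the factors that precede $P_i$ in the compositions containing it. The selections inside these factors are independent of those which put $i$ in the string. Hence, after adjoining $0$ to both ends of the random string, $a_{ij}$ is the conditional probability that $j$ immediately precedes $i$, given that $i$ occurs. Comparison with (4) shows that $\nu_i$ is the probability that $i$ occurs and that $\nu_ia_{ij}$ is the probability that $j$ immediately precedes $i$.

## 4 TOOLS FOR THE ACCURACY ANALYSIS

### 4.1 An Energy Identity

We associate with a list $y$ the quadratic forms

$$D(y):=\sum_{i,j=0}^m\nu_ia_{ij}\|y_i-y_j\|^2,\qquad Q(y):=\sum_{i=1}^mw_i\|y_i-y_0\|^2,\qquad G(y):=\sum_{i=1}^m\frac{\nu_i^2}{w_i}\|g_i\|^2, \tag{6}$$

and $E(y):=D(y)-\|g_0\|^2$. They are unchanged when the list is translated. The form $D$ is the expected sum of squared increments of $y$ along the random walk or, for a nested scheme, along the random string with $0$ at both ends. We call the list **closed** if $g_0=0$, in which case $E=D$.

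**Lemma 4.1** *For every list $y$ and every point $z$, we have $E(y)\ge\sum_{i=1}^m\nu_i\|g_i\|^2$ and*

$$\|y_0-z\|^2-\|u_0-z\|^2=E(y)+2\sum_{i=1}^m\nu_i\langle g_i,y_i-z\rangle. \tag{7}$$

*Moreover, the operator $T$ of (3) is averaged.*

**Proof.** The inequality follows from $\|g_i\|^2\le\sum_ja_{ij}\|y_i-y_j\|^2$. Expanding the squares in $D$ and using (4) and (5) gives

$$D(y)=-2\sum_{i=0}^m\nu_i\langle g_i,y_i-z\rangle .$$

The term with $i=0$ equals $\|y_0-z\|^2-\|u_0-z\|^2+\|g_0\|^2$, which proves (7).

Now apply (7), with $z=0$, to the difference of two sweeps. By (2), the scalar products in (7) are nonnegative. By (5) and the Cauchy–Schwarz inequality, $\|g_0\|^2\le m\sum_{i\ge1}\nu_i\|g_i\|^2\le mE(y)$. Thus $T$ is averaged with $c=1/m$. ■

For a nested scheme, $E$ can be computed recursively. Put $E[\mathrm{Id}]=0$ and $E[P_i]=\|g_i\|^2$, and let $E[\cdot]$ be additive under composition. If $F=\sum_t\omega_tF_t$, where $F_t$ has output $v_t$ and $F$ has output $v$, put

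$$E[F]=\sum_t\omega_t\left(E[F_t]+\|v_t-v\|^2\right). \tag{8}$$

Since $\sum_t\omega_t\|v_t\|^2=\|v\|^2+\sum_t\omega_t\|v_t-v\|^2$, induction shows that $E[T]$ satisfies (7). Therefore $E[T]=E(y)$.

In particular, consider blocks of strings with weights $\omega^b_t$. Let $x_b$ be the output of block $b$, with $x_0=y_0$. Then

$$E(y)=\sum_{b,t}\omega_t^b\,e_{b,t}, \tag{9}$$

where $e_{b,t}$ is the sum of squared increments along the path that starts at $x_{b-1}$, runs through the entries $y_i$ of the $t$-th string of block $b$, and ends at $x_b$.

### 4.2 The Accuracy Factor

Let $Y$ be the $(m-1)$-dimensional space of closed lists of real numbers with $y_0=0$. If $g_1=\cdots=g_m=0$ then, by induction, all entries of the list equal $y_0$. Hence $Q$, $G$ and $D$ are positive definite on $Y$.

**Definition 4.2** The **accuracy factor** of the scheme, for the weights $w_i$, is

$$\rho:=\max_{y\in Y\setminus\{0\}}\frac{4\,Q(y)\,G(y)}{D(y)^2}. \tag{10}$$

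It is unchanged when all $w_i$ are multiplied by the same number. Reducing a worst-case question to quadratic forms is in the spirit of the performance estimation method of Drori and Teboulle [13]. The next lemma, which rests on a convexity argument of the kind used by Brickman [7], shows that real lists suffice.

**Lemma 4.3** *There exists $\tau>0$ such that every closed list of vectors satisfies*

$$\tau Q(y)+\tau^{-1}G(y)\le\sqrt\rho\,D(y). \tag{11}$$

*In particular, $4QG\le\rho D^2$ for such lists, and $\sqrt\rho$ is the minimum over $\tau>0$ of the largest eigenvalue of $\tau Q+\tau^{-1}G$ relative to $D$ on $Y$.*

**Proof.** The set $W=\{(Q(y),G(y))\mid y\in Y,\ D(y)=1\}$ is compact and lies in the open positive quadrant. Let $(q,\gamma)$ maximize the product of the coordinates over the convex hull of $W$. By first-order optimality, $q'/q+\gamma'/\gamma\le2$ for all $(q',\gamma')\in W$. Thus the form $2D-Q/q-G/\gamma$ is positive semidefinite on $Y$.

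The points of $W$ on the line $q'/q+\gamma'/\gamma=2$ are the images of the $D$-unit vectors in the kernel of this form. These vectors make up either a connected set or a pair $\pm y$, so their images make up a segment or a single point. Now $(q,\gamma)$ is a convex combination of points of $W$, which must all lie on that line. Hence $(q,\gamma)\in W$ and $\rho=4q\gamma$.

With $\tau=\sqrt{\gamma/q}$ we obtain (11) on $Y$. Translating and summing over the coordinates extends it to closed lists of vectors. The remaining claims follow from $2\sqrt{QG}\le\tau Q+\tau^{-1}G$. ■

## 5 ACCURACY OF THE LIMIT IN THE INCONSISTENT CASE

**Theorem 5.1** *Fix a one-pass scheme and weights $w_i>0$. For arbitrary nonempty closed convex sets $C_1,\ldots,C_m\subseteq V$, let $\{x^k\}_{k\ge0}$ be generated by Algorithm 3.2.*

*(i) If the sequence is bounded then it converges, and its limit satisfies $f(x^*)\le\rho\inf f$.*

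*(ii) Whether or not the sequence is bounded,*

$$\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}f(x^k)\le\rho\,\inf f .$$

*(iii) Neither statement remains true with a smaller constant, even if all the sets are lines in $R^2$.*

**Proof.** Let $y$ be the sweep from a point $x$ and let $z\in V$. Since $y_i\in C_i$, we have $f(x)\le Q(y)$. By (2),

$$\langle g_i,y_i-z\rangle\ge\langle g_i,P_i(z)-z\rangle\ge-\|g_i\|\,d(z,C_i). \tag{12}$$

Hence (7) and the Cauchy–Schwarz inequality yield

$$E(y)\le\|x-z\|^2-\|T(x)-z\|^2+2\sqrt{G(y)f(z)}. \tag{13}$$

(i) By Lemma 4.1 and Proposition 2.1, the sequence converges to a fixed point $x^*$. The sweep from $x^*$ is closed, so (11) and (13) give

$$\tau Q+\tau^{-1}G\le2\sqrt{\rho\,G f(z)}\le\tau^{-1}G+\tau\rho f(z).$$

Thus $f(x^*)\le Q\le\rho f(z)$ for every $z$.

(ii) By Lemma 4.1 and (12),

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+\sum_{i=1}^m\nu_i\,d(z,C_i)^2 .$$

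Therefore $\|x^k\|=O(\sqrt k)$, and the limit of $x^{k+1}-x^k$ must be zero. (For compositions of projections this is a theorem of Bauschke [5].)

Let $s>\sqrt\rho$. Among real lists with $y_0=0$, the form $sD-\tau Q-\tau^{-1}G$ is positive definite on the hyperplane $g_0=0$. By completing the square, it becomes positive semidefinite when a large multiple of $g_0^2$ is added. Hence there is a constant $M$ such that all lists of vectors satisfy

$$\tau Q+\tau^{-1}G\le sE+M\|g_0\|^2 .$$

Together with (13) and $2s\sqrt{Gf(z)}\le\tau^{-1}G+\tau s^2f(z)$, this gives

$$f(x^k)\le s^2f(z)+\frac s\tau\left(\|x^k-z\|^2-\|x^{k+1}-z\|^2\right)+\frac M\tau\|x^{k+1}-x^k\|^2 .$$

Averaging over $k$ bounds the upper limit in (ii) by $s^2f(z)$. Now let $s\downarrow\sqrt\rho$ and take the infimum over $z$.

(iii) Let $y\in Y$ attain the maximum in (10), and let $g_i,Q,G,D$ refer to this list. For $i=1,\ldots,m$, put

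$$p_i:=-\frac{D}{2G}\,\frac{\nu_ig_i}{w_i},\qquad b_i:=p_i-y_i .$$

Then $\sum_iw_ip_i^2=D^2/(4G)$ and $\sum_i\nu_ig_ip_i=-D/2$. By (7), also $\sum_i\nu_ig_iy_i=-D/2$. Consequently,

$$\sum_{i=1}^m\nu_ig_ib_i=0. \tag{14}$$

For $\varepsilon>0$, define a second real list by

$$h_0=0,\qquad h_i=\sum_{j<i}a_{ij}h_j+\varepsilon b_ig_i,\quad i=1,\ldots,m.$$

By (5), applied to $h$, and by (14), the list $h$ is closed. Clearly $h_i=O(\varepsilon)$. Consider the lines

$$C_i:=\{(\xi,\eta)\in R^2\mid\xi-\varepsilon b_i\eta=y_i-\varepsilon b_ih_i\}.$$

The point $(y_i,h_i)$ lies on $C_i$, and the vector

$$\sum_{j<i}a_{ij}(y_j,h_j)-(y_i,h_i)=g_i\,(1,-\varepsilon b_i)$$

is normal to $C_i$. Thus the points $(y_i,h_i)$ form the sweep from the origin. Since both lists are closed, the origin is a fixed point of $T$.

Put $z_\varepsilon=(0,1/\varepsilon)$. As $\varepsilon\to0$, we have $d(0,C_i)\to|y_i|$ and $d(z_\varepsilon,C_i)\to|y_i+b_i|=|p_i|$. Therefore

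$$\frac{f(0)}{f(z_\varepsilon)}\longrightarrow\frac{4QG}{D^2}=\rho ,$$

and the constant sequences $x^k=0$ prove (iii). ■

The examples in (iii) have $f(0)>0$, so (i) implies that $\rho\ge1$. They consist of nearly parallel lines. Nearly parallel directions also underlie the examples of Sun and Ye [19] for slow convergence of cyclic methods on consistent systems.

**Remark 5.2** Parts (i) and (ii) also apply when a set is used several times in an iteration, as is allowed in [10]. Treat its occurrences as separate sets and divide its weight $w_i$ among them. The resulting constant need not be sharp.

We now evaluate $\rho$ for the standard methods. For these we take $w_i$ proportional to $\nu_i$, which gives the unweighted proximity function when the influences are equal.

**Corollary 5.3** *For BIP with $B\ge2$ blocks, relaxation parameter $\lambda\in(0,1]$ and $w_i=\omega_i$,*

$$\rho=1+\left(\frac{\lambda}{2-\lambda}\right)^2\cot^2\frac{\pi}{2B}, \tag{15}$$

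*whatever the sizes of the blocks and the weights within them. In particular, unrelaxed cyclic projections have $\rho=1/\sin^2\frac{\pi}{2m}$.*

**Proof.** Denote the right-hand side of (15) by $\rho_0$, and put $\mu=1-\lambda/2$. For $y\in Y$, let $x_b$ be the output of block $b$, so that $x_0=x_B=0$. Put

$$\bar g_b=\sum_{i\in I_b}\omega_ig_i,\qquad\sigma=\sum_b\bar g_b^{\,2},\qquad\zeta=\sum_b\sum_{i\in I_b}\omega_i(g_i-\bar g_b)^2 .$$

We have $y_i=x_{b-1}-g_i$ for $i\in I_b$, and $x_b=x_{b-1}-\lambda\bar g_b$. Squaring the last relation and summing over $b$ gives $2\sum_bx_{b-1}\bar g_b=\lambda\sigma$. Hence, by (6) and (7),

$$G=\lambda^2(\sigma+\zeta),\qquad D=2\lambda(\mu\sigma+\zeta),\qquad Q=\sum_bx_b^2+(1-\lambda)\sigma+\zeta .$$

Proposition 2.2 gives $\sum_bx_b^2\le\frac14\lambda^2\sigma\left(1+\cot^2\frac{\pi}{2B}\right)$, that is, $Q\le\mu^2\rho_0\sigma+\zeta$. Thus

$$\frac{4QG}{D^2}\le\frac{(\mu^2\rho_0\sigma+\zeta)(\sigma+\zeta)}{(\mu\sigma+\zeta)^2}=\rho_0-\frac{\left(\rho_0(1-\lambda^2/4)-1\right)\sigma\zeta+(\rho_0-1)\zeta^2}{(\mu\sigma+\zeta)^2}.$$

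Since $B\ge2$, we have $\rho_0\ge1+\lambda^2/(2-\lambda)^2\ge(1-\lambda^2/4)^{-1}$. So the quotient is at most $\rho_0$. Equality holds when $x_b=\sin(\pi b/B)$ and $g_i=\bar g_b$ for $i\in I_b$. ■

Formula (15) is a sharp counterpart of the strong under-relaxation theorem of [8]. It bounds the value of $f$ at the limit for all convex sets and involves no condition number.

**Corollary 5.4** *For string-averaging with $w_i=\nu_i$ and longest string of length $L$,*

$$\sin^{-2}\frac{\pi}{2L}\le\rho\le\sin^{-2}\frac{\pi}{2L+2},$$

*whatever the number of strings and their weights.*

**Proof.** For $y\in Y$, each path in (9) starts and ends at $0$ and has at most $L+1$ increments. The upper bound follows from Proposition 2.2 and $G\le D$. For $L\ge2$, give the $j$-th entry of a longest string the value $\sin(\pi j/L)$, and give all other entries the value $0$. This list is closed and has $G=D=4Q\sin^2\frac{\pi}{2L}$. For $L=1$, the lower bound is $\rho\ge1$. ■

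## 6 OPTIMAL SCHEMES OF A GIVEN STRENGTH

Throughout this section all $w_i=1$. Strength $1$ forces the random walk to visit every index, and so leaves only cyclic projections. We show that strength $1/2$ already allows a very different behavior.

**Theorem 6.1** *Let $1/m\le\alpha\le1/2$ and $\ell=\alpha m$. For each $r\ge1$ there are constants $c_r,c_r'>0$, depending only on $r$, such that the following hold for one-pass schemes of strength at least $\alpha$.*

*(i) Every nested scheme of depth $r$ has $\rho\ge c_r\,\ell^{2^r/(2^r-1)}$, and some nested scheme of depth $r$ has $\rho\le c_r'\,\ell^{2^r/(2^r-1)}$.*

*(ii) Every string-averaging scheme and every BIP scheme has $\rho\ge c_1\ell^2$, and this order is attained in both classes.*

*(iii) Every scheme of blocks of strings has $\rho\ge c_2\ell^{4/3}$, and one of them has $\rho\le78\,\ell^{4/3}$.*

*(iv) Every one-pass scheme has $\rho\ge\ell/72$, and one of them has $\rho\le4\ell$.*

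The proof occupies the rest of the section.

### 6.1 Reduction to a Poincaré Inequality

For a real list put $\operatorname{Var}(y):=\min_{c\in R}\sum_{i=1}^m(y_i-c)^2$.

**Lemma 6.2** *Suppose that $\alpha\le\nu_i\le\beta$ for $i=1,\ldots,m$.*

*(i) If $Q\le\kappa D$ on $Y$, then $\rho\le4\beta\kappa$.*

*(ii) Every real list $y$, closed or not, satisfies $\alpha\operatorname{Var}(y)\le8\rho\,D(y)$.*

**Proof.** Part (i) follows from $G\le\beta D$, which is a consequence of Lemma 4.1.

For (ii) we may assume that $\operatorname{Var}(y)>0$. We first close the list. By (4),

$$\vartheta:=\sum_{j\ge1}a_{0j}=\sum_{i\ge1}\nu_ia_{i0}>0 .$$

Let $y'$ be obtained from $y$ by replacing $y_0$ with $y_0'=\vartheta^{-1}\sum_{j\ge1}a_{0j}y_j$. Then $y'$ is closed and $Q(y')\ge\operatorname{Var}(y)$. Put $\delta=y_0'-y_0$, and let $D_{\rm out}$ and $D_{\rm in}$ be the parts of $D(y)$ with $i=0$ and with $j=0$, respectively. In $D(y')$ the first part becomes $D_{\rm out}-\vartheta\delta^2\ge0$, and the second is at most $2D_{\rm in}+2\vartheta\delta^2$. Hence $D(y')\le2D(y)$.

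Next choose a nonzero list $y''$ which vanishes outside the indices $1,2$ and satisfies $y''_1\ge0\ge y''_2$ and $a_{01}y''_1+a_{02}y''_2=0$. It is closed, and it has $|g_1|=|y''_1|$ and $|g_2|\ge|y''_2|$. With $Z=\nu_1(y''_1)^2+\nu_2(y''_2)^2$, we get $G(y'')\ge\alpha Z$, while (4) gives $D(y'')\le4Z$.

Scale $y'$ and $y''$ so that each has $D=1$, and use them as the two coordinates of a closed list in $R^2$. Lemma 4.3 then gives

$$\rho\ge\frac{Q(y')}{D(y')}\cdot\frac{G(y'')}{D(y'')}\ge\frac{\operatorname{Var}(y)}{2D(y)}\cdot\frac\alpha4 .\qquad■$$

### 6.2 The Lower Bound for Nested Schemes

**Proposition 6.3** *A nested scheme of depth $r$ and strength at least $\alpha$ satisfies*

$$\alpha m\le340^r\rho^{\,1-2^{-r}} .$$

**Proof.** Throughout, $\rho$ and the random string refer to the entire scheme. For a subexpression $F$, let $N(F)$ be the number of its projections, and let $p(F)$ be the probability that at least one of them occurs in the random string. Put $\Lambda_j=340^j\rho^{1-2^{-j}}$. We show by induction that the subexpressions of depth $j$ satisfy

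$$\alpha N(F)\le\Lambda_j\,p(F). \tag{16}$$

The proposition follows by taking $F=T$.

Both $N$ and $p$ are additive over the terms of a convex combination, because at most one term is selected. Since $p(P_i)=\nu_i\ge\alpha$, this proves (16) for $j=0$. For the induction step it suffices to treat a composition $U$ of subexpressions $F_1,F_2,\ldots$ of depth $j-1$.

Write $N=N(U)$ and $\Lambda=\Lambda_{j-1}$, and let $\varphi$ be the probability that $U$ is selected. Given this event, the factors contribute to the random string independently, with probabilities $q_b=p(F_b)/\varphi$. Put $\sigma=\sum_bq_b$. Then

$$p(U)\ge\varphi(1-e^{-\sigma})\ge\tfrac12\varphi\min\{\sigma,1\},\qquad\alpha N(F_b)\le\Lambda\varphi q_b. \tag{17}$$

If $\sigma<1$, then $\alpha N\le\Lambda\varphi\sigma\le2\Lambda p(U)$. If $\sigma\ge1$ and $\alpha N<72\Lambda\varphi$, then $\alpha N\le144\Lambda p(U)$. In both cases (16) follows, because $\rho\ge1$. We may therefore assume that $\sigma\ge1$ and that

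$$\delta:=\frac{3\Lambda\varphi}{\alpha N}\le\frac1{24}.$$

Divide the factors into $J$ consecutive groups, in each of which the sum of the $q_b$ lies in $[1,3)$. To do so, end a group as soon as its sum reaches $1$, and join any remainder to the last group. By (17), each group has at most $\delta N$ projections. Given that $U$ is selected, the groups contribute to the random string independently, each with probability at least $1-e^{-1}>1/2$.

Let $s_a$ be the fraction of the $N$ projections that lie in the first $a$ groups. Put

$$\eta_a=\min\{s_a,1-s_a\},\quad a=0,\ldots,J,\qquad\eta_{J+1}=0 .$$

Define $y_i=\eta_a$ if $P_i$ lies in group $a$, and $y_i=0$ for all other indices, including $i=0$.

We first estimate the variance. The step function equal to $\eta_a$ on $(s_{a-1},s_a]$ differs by at most $\delta$ from $\min\{s,1-s\}$. The standard deviation of the latter function on $(0,1]$ is $1/\sqrt{48}$. Hence

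$$\operatorname{Var}(y)\ge N\left(\frac1{\sqrt{48}}-\frac1{24}\right)^2\ge\frac N{100}.$$

Next we estimate $D(y)$, the expected sum of squared increments along the random string. This sum vanishes unless $U$ is selected. If it is selected, the sum contains the term $(\eta_{a+k}-\eta_a)^2$ only when the $k-1$ intermediate groups contribute nothing, which has probability at most $2^{1-k}$. Also,

$$\sum_a(\eta_{a+k}-\eta_a)^2\le k^2\sum_a(\eta_{a+1}-\eta_a)^2\le k^2\sum_{a=1}^J(s_a-s_{a-1})^2\le k^2\delta .$$

Therefore

$$D(y)\le\varphi\delta\sum_{k\ge1}k^22^{1-k}=12\varphi\delta=\frac{36\Lambda\varphi^2}{\alpha N}.$$

Lemma 6.2(ii) now gives $(\alpha N)^2\le28800\,\rho\Lambda\varphi^2$. By (17), we conclude that

$$\alpha N\le170\sqrt{\rho\Lambda}\;\varphi\le340\sqrt{\rho\Lambda}\;p(U)\le\Lambda_j\,p(U).\qquad■$$

### 6.3 Schemes That Attain the Bounds

We begin with blocks of strings. The long strings accommodate most of the sets, while the short strings keep the output of each block close to its input.

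**Proposition 6.4** *Let $2\le S\le m$, $\ell_S=m/S$ and $B=\lfloor\ell_S^{1/3}\rfloor$. Form $B$ blocks, each with $S$ strings of weight $1/S$. In each block let $\lfloor S/2\rfloor$ strings have length one. Distribute the remaining sets as evenly as possible among all the other strings. This scheme has strength $1/S$ and*

$$\rho\le45\,\ell_S^{4/3}.$$

**Proof.** All strings are nonempty because $BS\le m$. Their lengths are at most some $L\le2\ell_S/B+1$. Let $y\in Y$ and use the notation of (9), so that $\sum_{b,t}e_{b,t}=SD$ and $x_0=x_B=0$.

A string of length one has $e_{b,t}\ge(x_b-x_{b-1})^2/2$, and every block has at least $S/3$ such strings. Hence $\sum_b(x_b-x_{b-1})^2\le6D$, and

$$\max_bx_b^2\le\frac14\Big(\sum_b|x_b-x_{b-1}|\Big)^2\le\frac32BD .$$

Along each path in (9), write $y$ as the linear interpolant between $x_{b-1}$ and $x_b$ plus a remainder. The interpolant is bounded in absolute value by $\max_b|x_b|$. The remainder vanishes at both ends. Its increments are those of $y$ minus their mean, so their squares sum to at most $e_{b,t}$. By Proposition 2.2, the squares of its entries sum to at most $(L+1)^2e_{b,t}/8$. The triangle inequality in $R^m$ gives

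$$\sqrt Q\le\sqrt{3mBD/2}+(L+1)\sqrt{SD/8}.$$

By Lemma 6.2(i), with $\beta=1/S$,

$$\sqrt\rho\le\sqrt{6\ell_SB}+\frac{L+1}{\sqrt2}. \tag{18}$$

Finally, $\ell_S^{1/3}/2\le B\le\ell_S^{1/3}$ implies $L+1\le6\ell_S^{2/3}$, and $(\sqrt6+3\sqrt2)^2<45$. ■

The same device can be iterated, with the identity in the role of the short string.

**Proposition 6.5** *For $r\ge1$ and $1/m\le\alpha\le1/2$, there is a nested scheme of depth $r$ and strength at least $\alpha$ with $\rho\le c_r'\,(\alpha m)^{2^r/(2^r-1)}$, where $c_r'$ depends only on $r$.*

**Proof.** Put $S=\lfloor1/(2\alpha)\rfloor$ and $N=\lceil m/S\rceil\le5\alpha m$. Define

$$\theta=2^{-1/r},\qquad H=\left\lceil N^{1/(2^r-1)}\right\rceil^{2^r},\qquad B_j=H^{2^{-j}},\qquad N_j=B_1\cdots B_j=H^{1-2^{-j}},$$

for $j=1,\ldots,r$. The $B_j$ are integers, $N_r\ge N$, and $N_jB_j=H$.

For any family of at most $N_j$ sets we construct an operator $F_j$ of depth $j$. Let $F_1$ be a string. For $j>1$, divide the family into at most $B_j$ parts of size at most $N_{j-1}$, and construct an operator $F_{j-1,b}$ for each part. Let $F_j$ be the composition of the operators $(1-\theta)\mathrm{Id}+\theta F_{j-1,b}$.

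We claim that, for any real list, if $u$ is the input of $F_j$ and the sum runs over the projections in $F_j$, then

$$\sum_i(y_i-u)^2\le K_jH\,E[F_j],\qquad K_1=1,\quad K_j=\frac{2K_{j-1}}\theta+\frac2{1-\theta}. \tag{19}$$

For $j=1$ this follows from the Cauchy–Schwarz inequality and $N_1^2=H$. For $j>1$, let $x_0=u$ and let $x_b$ be the output of the $b$-th factor. By (8),

$$E[F_j]=\sum_b\Big(\theta E[F_{j-1,b}]+\frac{1-\theta}\theta(x_b-x_{b-1})^2\Big).$$

Thus $(x_b-u)^2\le B_jE[F_j]/(1-\theta)$ for all $b$. For $i$ in part $b$, use $(y_i-u)^2\le2(y_i-x_{b-1})^2+2(x_{b-1}-u)^2$. Summing, and applying the induction hypothesis and $N_jB_j=H$, proves (19).

Now divide the $m$ sets into $S$ families of size at most $N$, and let $T$ be the equally weighted average of their operators $F_r$. All influences equal $\theta^{r-1}/S$, which lies in $[\alpha,1/S]$. By (8) and (19), $Q\le SK_rHD$ on $Y$. Lemma 6.2(i) yields

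$$\rho\le4K_rH\le4K_r\,2^{2^r}(5\alpha m)^{2^r/(2^r-1)}.\qquad■$$

The last construction retains a small multiple of the starting point in every step, as in Halpern's method [15], and lets every intermediate point contribute to the output.

**Algorithm 6.6 (Anchored Sweeps).**

**Initialization:** Choose $\alpha\in[1/m,1/2]$ and any $x^0\in V$. Put $\gamma=(1-\alpha)/(m-1)$ and $\theta=\gamma/\alpha\in(0,1]$.

**Iterative Step:** Put $y_0=x^k$ and compute

$$y_i=P_i\big((1-\theta)y_{i-1}+\theta x^k\big),\quad i=1,\ldots,m,\qquad x^{k+1}=\alpha y_m+\gamma\sum_{i=1}^{m-1}y_i .$$

**Proof of Theorem 6.1.** Part (i) follows from Propositions 6.3 and 6.5. By Example 3.3, it implies the lower bounds in (ii) and (iii).

Put $S=\lfloor1/\alpha\rfloor$, so that $2\le S\le m$ and $m/S\le3\ell/2$. For the upper bounds in (ii), apply Corollary 5.4 to $S$ equally weighted strings of nearly equal lengths, and apply Corollary 5.3 with $B=m$ and $\lambda=\alpha$. For the upper bound in (iii), apply Proposition 6.4 and note that $45\,(3/2)^{4/3}<78$.

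For the lower bound in (iv), let $y_i=1$ for $i>m/2$ and $y_i=0$ otherwise. The random walk enters and leaves the set $\{i\mid i>m/2\}$ at most once each, so $D(y)\le2$. Also,

$$\operatorname{Var}(y)=\frac{\lfloor m/2\rfloor\lceil m/2\rceil}{m}\ge\frac{2m}9 .$$

Lemma 6.2(ii) gives $\rho\ge\ell/72$.

For the upper bound in (iv), consider Algorithm 6.6. By (4), $\nu_i=\alpha$ for all $i\ge1$. Moreover, $a_{0i}\ge\gamma$ and $\nu_ia_{i0}\ge\gamma$ for all $i\ge1$, so that $D\ge2\gamma Q$. Lemma 6.2(i) gives

$$\rho\le\frac{2\alpha}\gamma=\frac{2\alpha(m-1)}{1-\alpha}\le4\ell .\qquad■$$

**Example 6.7** Let $m=10^6$ and $\alpha=1/2$. Averaging two equal strings with equal weights gives $\rho>10^{11}$, by Corollary 5.4. So does unrelaxed BIP with equally weighted blocks of two sets, by Corollary 5.3. Proposition 6.4 uses $79$ blocks, each consisting of a single projection and a string of length at most $12658$. For this scheme (18) gives $\rho<6\cdot10^8$. Algorithm 6.6 has $\rho\le2\cdot10^6$. All four methods perform $m$ projections per iteration and halve every residual of an orthogonal system.

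These are worst-case statements, and the error on a particular problem can be much smaller. The lower bounds use the assumption that each set is visited once per iteration. We have not determined the best accuracy attainable by schemes that revisit sets.
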